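# Strategy Sets Immune to Altruistic Perversity in Linked Two-Strategy Games and Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altruistic agents can leave a population worse off than it would be if everyone were selfish. This cannot happen in a single two-strategy population game with strictly concave welfare. We ask when the guarantee survives if agents play several such games at once, payoffs add, and only some combinations of actions are feasible. It survives for all choices of the games exactly when the feasible set is a product of cross-free families, which we call a *tree product*. The same condition, applied to the inclusion-minimal strategies, characterizes the strategy sets of symmetric nonatomic congestion games on which altruism is harmless for all nonnegative, nondecreasing, convex, continuously differentiable latencies. When the condition holds, no mixture of altruism levels in $[0,1]$ does worse than selfishness, and welfare in a selfish/altruistic population is nondecreasing in the altruistic share. When it fails, affine latencies produce perversity at any prescribed share in $(0,1)$. We extend the congestion classification to several populations with different strategy sets.

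## I. INTRODUCTION

Selfish choices in a large population generally lead to an inefficient equilibrium [2]. A natural remedy is to let some agents, such as autonomous vehicles, account for their effect on others [3]. The remaining agents adjust in response, however, and the new equilibrium can be worse than the old one. A designer who knows the available strategies, but not the payoffs, would like to know whether this *altruistic perversity* is possible at all.

For congestion games, earlier work gives sufficient conditions and examples. Brown and Marden [4], in the equivalent language of tolls, rule out perversity on parallel networks and their series compositions. They also exhibit it on a Braess network with an added link. Sekar et al. [5] rule it out on serially linearly independent networks with affine latencies and two types, and give examples of harm outside that class. Brown [6] bounds the harm when types have different path sets, and Yi and Wei [8] give sufficient conditions for harm in a fixed instance. Hill and Brown [7] state a guarantee for series-parallel networks in which everyone can use every route. Section IV gives a counterexample to that statement.

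Exact structural classifications are known for other phenomena, including Braess's paradox in networks [9] and set systems [10], [11], and harm from diverse preferences [12]. To our knowledge, none was known for altruistic perversity.

Hill, Brown, and Paarporn [1] moved the question beyond routing. They proved that a $2\times2$ population game with strictly concave welfare is never perverse, and asked how the structure of interactions governs perversity in games with more strategies and types. We take their games as building blocks. Each agent chooses an action in each of several two-strategy games, as in the multi-decision model of [13], but a constraint links the choices. Congestion games are the special case in which each choice is whether to use a resource.

Our main results (Theorems 3.1 and 3.2) determine exactly which constraints preserve the guarantee of [1] for all admissible payoffs. The answer is the same for matrix games and for congestion games. It differs from the answer for Braess's paradox: the directed Braess network is immune, whereas a five-link series-parallel network and the matroid "choose two of four" are not. Theorem 3.3 treats congestion games with several populations. Throughout, an agent's available strategies do not depend on how altruistic the agent is.

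## II. MODEL

### A. Linked Two-Strategy Games with Heterogeneous Types

Let $E$ be a finite set of *components*, each with actions $C$ and $D$. A strategy is the set $M\subseteq E$ of components in which an agent plays $C$. A unit mass of agents chooses from a nonempty family $\mathcal S\subseteq 2^E$. If mass $x_M$ chooses $M$, the *utilization* of $e$ is $u_e=\sum_{M\ni e}x_M$. For $w\in\mathbb R^E$ we write $w(M)=\sum_{e\in M}w_e$, and $\chi_M$ is the indicator vector of $M$.

The two actions in component $e$ pay $\pi^C_e(u_e)$ and $\pi^D_e(u_e)$. These functions are continuously differentiable, and payoffs add across components. Social welfare is
$$W(u)=\sum_e W_e(u_e),\qquad W_e(z)=z\pi_e^C(z)+(1-z)\pi_e^D(z).$$
It is convenient to work with costs. Put
$$L=-W,\qquad \ell_e=\pi_e^D-\pi_e^C,\qquad m_e=-W_e'.$$

There are finitely many types, each with an altruism level $\alpha\in[0,1]$ as in [3]. At a *Nash equilibrium*, every strategy used by type $\alpha$ minimizes
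$$(1-\alpha)\,\ell(M)+\alpha\, m(M)$$
over $\mathcal S$, with $\ell$ and $m$ evaluated at the current utilization. A *two-type* game has mass $p$ of altruists ($\alpha=1$) and mass $1-p$ of selfish agents ($\alpha=0$).

**Definition 1.** A component is *regular* if $\ell_e$ and $m_e$ are nondecreasing, and they coincide on every nondegenerate interval on which either is constant.

There are two main examples.

- A *matrix game* has $\pi^C(z)=Rz+S(1-z)$ and $\pi^D(z)=Tz+P(1-z)$. With $\delta=R+P-S-T$, the slopes of $\ell$ and $m$ are $-\delta$ and $-2\delta$. It is therefore regular whenever welfare is strictly concave ($\delta<0$). A two-type game with one matrix component and $\mathcal S=\{\emptyset,E\}$ is the model of [1].
- A *resource* has $\pi^D=0$ and $\pi^C=-\ell$, where the latency $\ell$ is nonnegative, nondecreasing and convex. Here $m(z)=\ell(z)+z\ell'(z)$, so a resource is regular. A *congestion game* is a game whose components are all resources, and $L$ is then its total latency.

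### B. Performance Metric: Perversity

A game is *perverse* if some equilibrium has lower welfare than some equilibrium of its all-selfish version. When welfare is positive, this says that the perversity index of [1] is less than $1$.

With regular components, all-selfish equilibria have a common welfare. Indeed, for two of them the equilibrium conditions give
$$\ell(u)\cdot(\bar u-u)\ge0\ge\ell(\bar u)\cdot(\bar u-u).$$
By monotonicity both expressions vanish, and each $\ell_e$ is constant between $u_e$ and $\bar u_e$. Regularity then gives $L(\bar u)-L(u)=\ell(u)\cdot(\bar u-u)=0$.

## III. CLASSIFYING STRATEGY SETS IMMUNE TO PERVERSITY

The *pattern* of $M$ on a pair $(e,f)$ is $11$, $10$, $01$ or $00$, according to which of $e,f$ it contains.

**Definition 2.** Components $e,f$ *cross* in $\mathcal S$ if all four patterns occur. A family is *cross-free* if no pair crosses. It is a *tree product* if
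$$\mathcal S=\{M_1\cup\dots\cup M_n: M_i\in\mathcal S_i\}$$
for cross-free families $\mathcal S_i$ on disjoint ground sets.

Call a component *variable* if it lies in some members but not all. In a tree product, two variable components cross exactly when they belong to different factors. The restriction of a factor to its variable components, if it has any, is a *block*.

The condition can be tested in polynomial time from a list of the strategies. One checks that not crossing is an equivalence relation on the variable components, and that $|\mathcal S|$ is the product of the sizes of its restrictions to the classes.

**Theorem 3.1.** *Fix $\mathcal S$ and $p\in(0,1)$. The following are equivalent.*

*(a) $\mathcal S$ is a tree product.*

*(b) No game on $\mathcal S$ with regular components is perverse, for any mixture of altruism levels.*

*(c) For any regular components, the equilibrium welfare of the two-type game on $\mathcal S$ is determined by the altruistic mass and is nondecreasing in it.*

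*(d) No two-type game on $\mathcal S$ with altruistic mass $p$, whose components are matrix games with strictly concave welfare, is perverse.*

Congestion games leave much less freedom for counterexamples, since costs are nonnegative and each externality is fixed by a load and a slope. Nevertheless the classification is the same. Write $\min\mathcal S$ for the family of inclusion-minimal members of $\mathcal S$.

**Theorem 3.2.** *Fix $\mathcal S$ and $p\in(0,1)$. The following are equivalent.*

*(a) $\min\mathcal S$ is a tree product.*

*(b) No congestion game on $\mathcal S$ is perverse, for any mixture of altruism levels.*

*(c) For any latencies, the equilibrium total latency of the two-type congestion game on $\mathcal S$ is determined by the altruistic mass and is nonincreasing in it.*

*(d) No two-type congestion game on $\mathcal S$ with affine latencies and altruistic mass $p$ is perverse.*

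In a congestion game, type $\alpha$ behaves like a driver with sensitivity $\alpha$ to marginal-cost tolls. Theorem 3.2 therefore also determines where those tolls are harmless for all sensitivities in $[0,1]$.

Finally, let several populations share the resources. Population $i$ has strategy set $\mathcal S_i$ and mass $r_i\ge0$, with $\sum_i r_i=1$.

**Theorem 3.3.** *Suppose that every $\min\mathcal S_i$ is a tree product, and that any two of their blocks are either identical or on disjoint sets of resources. Then no congestion game on $(\mathcal S_i)$ is perverse, for any masses and altruism levels. If this condition fails, then for every $p\in(0,1)$ there are masses and polynomial latencies with nonnegative coefficients that give a perverse two-type game in which every population has altruistic share $p$.*

The intuition is as follows. On a cross-free family, any change of state splits into transfers between strategies that never cancel on a component. Starting from a selfish equilibrium, each transfer is a private sacrifice, and an agent makes such a sacrifice only for a social gain. Outside tree products, selfish agents can cancel the effect that the altruists are paying to achieve.

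## IV. CASE STUDY: NETWORKS, MATROIDS, AND BUDGETS

Consider an acyclic directed network in which every link lies on a route from $o$ to $t$. The vertices common to all routes cut it into *segments*.

**Proposition 4.1.**

1. *The routes form a tree product if and only if no two links of the same segment cross.*
2. *The bases of a matroid form a tree product if and only if the matroid is a direct sum of loops, coloops, and uniform matroids of rank one or corank one.*
3. *The budget family $\{M:|M|\le k\}$, for an integer $k\geq 0$, is a tree product if and only if $k\le1$ or $k\ge|E|$.*

The proof is in the Appendix. By the third item, allowing cooperation in at most two of three individually harmless games is already enough to admit perversity.

The directed Braess network has only three routes, so it is cross-free and immune. More generally, take directed paths $o=v_1\to\dots\to v_n$ and $v_1'\to\dots\to v_n'=t$, and add rungs $v_i\to v_i'$. Number each route by its rung. The routes through any link form a prefix, a suffix or a singleton, so this ladder is also cross-free. For $n\ge3$ it is not series-parallel.

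Conversely, let parallel links $a,b$ be followed by parallel links $c,d$, and add a direct link $y$ from $o$ to $t$. This network is series-parallel, but $a$ and $c$ cross within one segment. For an explicit instance, rescale the total mass to $20$ and take
$$\ell_a=z,\quad \ell_b=16,\quad \ell_c=2z+16,\quad \ell_d=2z,\quad \ell_y=z+17.$$
Let mass $\eta\in[0,1]$ be altruistic and use route $bc$. With $s=(1-\eta)/3$, distribute the selfish agents over $ac$, $ad$ and $y$ so that
$$(u_a,u_b,u_c,u_d,u_y)=(9+2s,\ \eta,\ 1-s/2,\ 9-s/2,\ 10+s).$$
The three selfish routes have latency $27+s$, and the other two have latency $34-s$. The marginal link costs are $(18+4s,\,16,\,20-2s,\,36-2s,\,37+2s)$, so altruists strictly prefer $bc$. This state is an equilibrium, with total latency
$$L=(1640-\eta+2\eta^2)/3.$$
The value increases for $\eta>1/4$ and is larger at $\eta=1$ than at $\eta=0$. Thus Theorem 3.1 of the arXiv paper [7] does not hold for all series-parallel networks. Our Theorem 3.2 identifies exactly where its monotonicity conclusion does hold.

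## V. PROOF OF THEOREMS 3.1 AND 3.2

We state six lemmas and then deduce the two theorems. The lemmas and Theorem 3.3 are proved in the Appendix. Sufficiency rests on the first lemma.

**Lemma 5.1.** *If $\mathcal S$ is cross-free, then statements (b) and (c) of Theorem 3.1 hold, and the vectors $\chi_M$, $M\in\mathcal S$, are affinely independent.*

For necessity, fix $p\in(0,1)$. Call a family *safe* if it satisfies Theorem 3.2(d). We use the following terms.

- A *clutter* is a nonempty family in which no member contains another.
- The *face* $\mathcal C[w]$ consists of the members of $\mathcal C$ of least $w$-weight.
- For $Z\subseteq E$, the *contraction* $\mathcal C/Z$ is $\min\{M\setminus Z:M\in\mathcal C\}$.
- A clutter is *flat* if some strictly positive $w$ gives all its members equal weight.

**Lemma 5.2.** *If a family $\mathcal C$ is safe, then so are $\mathcal C/Z$ for every $Z$ and $\mathcal C[w]$ for every $w\ge0$.*

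The next two lemmas give the obstructions. The first abstracts the mechanism of [4, Example 1]: altruists avoid two resources, and selfish agents refill both.

**Lemma 5.3.** *Let $w\ge0$ with $w_e,w_f>0$, and suppose $e,f$ cross in $\mathcal C[w]$. Let $q\in\mathbb R^E$ satisfy $w+\varepsilon q\ge0$ for small $\varepsilon>0$. If the patterns of $(\mathcal C[w])[q]$ on $(e,f)$ are exactly $11,10,01$, then $\mathcal C$ is not safe.*

**Lemma 5.4.** *Let $\mathcal C$ be a flat clutter with five members. Suppose their intersections with a five-element set $\{a,b,c,d,y\}$ are $ac,ad,bc,bd,y$, or are the complements of these in that set. Then $\mathcal C$ is not safe.*

The last two lemmas show that no further obstructions are needed.

**Lemma 5.5.** *Every safe flat clutter is a tree product.*

**Lemma 5.6.** *Every safe clutter is flat.*

*Proof of Theorems 3.1 and 3.2:* In both theorems, each of (b) and (c) implies (d).

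**(a) implies (b) and (c).** On a product, an agent can change its choice in one factor alone. An equilibrium therefore restricts to an equilibrium of each factor. Welfare adds over factors, so Lemma 5.1 gives the implication in Theorem 3.1.

For Theorem 3.2, suppose an equilibrium uses a strategy $M$ that properly contains $N\in\min\mathcal S$. Since $m_e\ge\ell_e\ge0$, every $e\in M\setminus N$ has $\ell_e(u_e)=0$. Hence $\ell_e=m_e=0$ on $[0,u_e]$. Moving these agents to $N$ changes no cost. Every equilibrium on $\mathcal S$ thus yields one on $\min\mathcal S$ with the same $L$, and the implication follows.

**(d) implies (a) in Theorem 3.2.** By Lemma 5.2, the clutter $\min\mathcal S=\mathcal S/\emptyset$ is safe. By Lemmas 5.6 and 5.5 it is a tree product.

**(d) implies (a) in Theorem 3.1.** Suppose $\mathcal S$ is not a tree product. Introduce a copy $\hat e$ of each $e$, and form the clutter
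$$\hat{\mathcal S}=\{M\cup\{\hat e:e\notin M\}:M\in\mathcal S\}.$$
A restriction of a tree product to a subset of components is a tree product, so $\hat{\mathcal S}$ is not one. Theorem 3.2 supplies a perverse affine congestion game on it. Setting $\pi_e^C(z)=-\ell_e(z)$ and $\pi_e^D(z)=-\ell_{\hat e}(1-z)$ rewrites this as a game on $\mathcal S$ with matrix components and all $\delta_e\le0$.

Let $u^*$ be the utilization at its perverse equilibrium. Add $-\varepsilon(1-u_e^*)(z-u_e^*)$ to $\pi_e^C$, and add $\varepsilon u_e^*(z-u_e^*)$ to $\pi_e^D$. This adds $\varepsilon(z-u_e^*)$ to $\pi_e^D-\pi_e^C$ and $-\varepsilon(z-u_e^*)^2$ to $W_e$. Every component now has strictly concave welfare, while the equilibrium at $u^*$ and its welfare are unchanged.

As $\varepsilon\to0$, all-selfish equilibria of the perturbed games accumulate only at all-selfish equilibria of the original game. These have a common welfare strictly above $W(u^*)$. The perturbed game is therefore perverse for small $\varepsilon$. Adding a constant makes all payoffs positive, if desired. ∎

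## VI. CONCLUSIONS

The guarantee of [1] extends to all linked games with strictly concave matrix components precisely on tree products. The same families, applied to minimal strategies, govern congestion games with convex latencies. In both single-population settings, excluding perversity at one interior altruistic share, for all payoffs, already forces welfare to be monotone in that share and excludes harm from every mixture of altruism levels.

These results classify strategy sets, so an individual game outside the class may still be harmless. The largest possible harm on a given strategy set, and the dynamic stability of perverse equilibria, are not determined here.

## APPENDIX

### Proof of Lemma 5.1

Components that are not variable can be ignored. We use the tree representation of cross-free families [14], [15]; see also [16, Ch. 13]. It states that there is a directed tree whose arcs are the variable components, with the members of $\mathcal S$ placed at distinct nodes, such that $e\in M$ exactly when $M$ lies on the head side of $e$.

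Take two states $x,\bar x$, and let bars denote quantities at $\bar x$. Then $\bar u-u$ is a flow on the tree whose net inflow at each node is $\bar x-x$. Decompose it into paths:
$$\bar u-u=\sum t_{MN}(\chi_N-\chi_M),\qquad t_{MN}>0.$$
Every pair in this sum has $x_M>0$ and $\bar x_N>0$, and satisfies
$$\bar u_e>u_e\ \text{ on }N\setminus M,\qquad \bar u_e<u_e\ \text{ on }M\setminus N.\tag{1}$$
This plays the role of the route comparisons used for linearly independent networks in [9], [5]. In particular, $u=\bar u$ forces $x=\bar x$, which is affine independence.

By convexity, $L(\bar u)-L(u)\le\bar m\cdot(\bar u-u)$. To prove $L(\bar u)\le L(u)$, it is therefore enough to show that every pair satisfies
$$\bar m(N)\le\bar m(M).\tag{2}$$

**Statement (b).** Let $x$ be an all-selfish equilibrium and $\bar x$ any equilibrium. By (1),
$$\bar\ell(N)-\bar\ell(M)\ge\ell(N)-\ell(M)\ge0.$$
If the left side is positive, a type using $N$ must have $\alpha>0$, and its equilibrium condition gives (2). If the left side is zero, each $\ell_e$ with $e\in M\triangle N$ is constant between $u_e$ and $\bar u_e$. Regularity gives $\bar m_e=\bar\ell_e$ for these $e$, so (2) holds again.

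**Statement (c).** Let $x=x^{\rm s}+x^{\rm a}$ and $\bar x=\bar x^{\rm s}+\bar x^{\rm a}$ be two-type equilibria with altruistic masses $p\le\bar p$. We show $L(\bar u)\le L(u)$; the case $p=\bar p$ then gives uniqueness. We may assume $p<1$ and $\bar p>0$. Otherwise both equilibria are all-selfish, or both minimize $L$.

Let $\lambda$ and $\mu$ be the minima of $\ell(M)$ and $m(M)$ over $\mathcal S$. Define
$$\phi(M)=(\bar\ell(M)-\bar\lambda)-(\ell(M)-\lambda),\qquad \psi(M)=(\bar m(M)-\bar\mu)-(m(M)-\mu).$$
Extend these to all nodes, with increments $\bar\ell_e-\ell_e$ and $\bar m_e-m_e$ along arc $e$. By regularity the two increments have the same sign, and a strict increase occurs only in the direction of a nonzero flow. Also, $\phi(M)>0$ forces $\bar x_M^{\rm s}=0$, and $\phi(M)<0$ forces $x_M^{\rm s}=0$. The same holds for $\psi$ and the altruists.

The set of nodes where $\phi,\psi>0$ has zero $\bar x$-mass, so it is not the whole tree. If it were nonempty, flow would enter it across every boundary arc, giving it positive $\bar x$-mass. Hence it is empty. Symmetrically, no node has $\phi,\psi<0$.

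Suppose some node has $\phi<0$. That node satisfies
$$\phi\le0\le\psi,\qquad \phi<\psi.\tag{3}$$
Any node that fails (3) has $\phi\ge0\ge\psi$. It cannot be adjacent to a node satisfying (3), since the two increments would have different signs. So (3) holds everywhere.

Let $Z$ be the set of nodes with $\phi=0$. Then $x^{\rm s}$ vanishes off $Z$ and $\bar x^{\rm a}$ vanishes on $Z$. Hence
$$x(Z)\ge1-p>0,\qquad \bar x(Z)\le1-\bar p<1.$$
Thus $Z$ is nonempty and proper. Flow enters it across every boundary arc, so $\bar x(Z)>x(Z)$, contradicting $p\le\bar p$.

Therefore $\phi\ge0$ everywhere. Consider a pair $(M,N)$. If $\bar x_N^{\rm a}>0$, then (2) is immediate. Otherwise $\bar x_N^{\rm s}>0$, and (1) gives $0\le\phi(M)\le\phi(N)\le0$. Each $\ell_e$ with $e\in M\triangle N$ is then constant between $u_e$ and $\bar u_e$. Consequently $\bar m(N)-\bar m(M)=\bar\ell(N)-\bar\ell(M)\le0$. ∎

### Proof of Lemma 5.2

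Given a game on $\mathcal C/Z$, assign zero latency to $Z$ and lift each strategy to a member of $\mathcal C$. Perceived resource costs are nonnegative, so equilibria lift to equilibria with the same $L$.

Given a game on $\mathcal C[w]$, add $\kappa w_e$ to each latency. For large $\kappa$, its equilibria are equilibria on $\mathcal C$, and their total latencies all rise by the same amount. In both cases perversity lifts to $\mathcal C$. ∎

### Proof of Lemma 5.3

For small $\varepsilon$, the vector $v=w+\varepsilon q$ satisfies $\mathcal C[v]=(\mathcal C[w])[q]$. Let $M_{ij}$ have least $v$-weight among the members with pattern $ij$. Then $M_{11},M_{10},M_{01}$ have a common weight $\lambda$, and $M_{00}$ has weight $\lambda+\gamma$ with $0<\gamma=O(\varepsilon)$. We may assume $\gamma\le\min(v_e,v_f)$.

Set $\ell_k(z)=v_k+2\gamma(z-\tfrac12)$ for $k\in\{e,f\}$, and $\ell_k=v_k$ otherwise. These latencies are nonnegative. When $u_e=u_f=\frac12$, the strategies $M_{11},M_{10},M_{01}$ are optimal for selfish agents, and $M_{00},M_{10},M_{01}$ are optimal for altruists.

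An equal split between $M_{10}$ and $M_{01}$ is an all-selfish equilibrium, with $L=\lambda$. Now let $\eta=\min(p,1-p)$. Put selfish mass $\eta$ on $M_{11}$ and altruistic mass $\eta$ on $M_{00}$, and split the rest equally between $M_{10}$ and $M_{01}$. This is an equilibrium with $L=\lambda+\eta\gamma$. ∎

### Proof of Lemma 5.4

Put $\theta=0$ in the first case and $\theta=1$ in the complemented case. Label the members $ac,ad,bc,bd,y$ by the resources they contain if $\theta=0$, and by those they omit if $\theta=1$. Let $s_k$ be the mass whose label includes $k$, so $s_k$ equals $u_k$ or $1-u_k$ respectively.

Give the five resources affine latencies with slopes $\rho_k\ge0$, and give the others latency zero. The intercepts may have either sign. Indeed, by flatness we can afterwards add a large positive vector that raises the cost of every member equally.

Up to terms common to all members, a member's latency is the sum of $\tilde\ell_k=(-1)^\theta\ell_k$ over its label, and its marginal cost is the sum of $\tilde\ell_k+h_k$. Here $\tilde\ell_k$ has slope $\rho_k$ in $s_k$, and $h_k=\rho_k(s_k-\theta)$.

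Let $\nu=\min(1-p,\frac13)$, and take $\eta>0$ small. Consider the state
$$x_{bc}=\eta,\quad x_{ad}=\nu,\quad x_y=\tfrac13,\quad x_{ac}=\tfrac23-\nu-\eta.$$
Choose intercepts so that, at this state, $\tilde\ell_b=1$ and the other four $\tilde\ell_k$ vanish. Choose slopes so that
$$(h_a,h_b,h_c,h_d,h_y)=\begin{cases}(1,0,2,3,3),&\theta=0,\\(-1,-2,-2,-1,-3),&\theta=1.\end{cases}$$
The slopes are nonnegative. As $\eta\to0$ they have finite limits, all positive except possibly that of $\rho_b$.

The members $ac,ad,y$ minimize latency. The members $ac,bc,y$ minimize marginal cost, and $ad,bd$ exceed that minimum by $1$. Placing altruists on $bc$, selfish agents on $ad$, and everyone else on $ac$ and $y$ makes the state an equilibrium.

Put $\rho=\rho_c\rho_d/(\rho_c+\rho_d)$ and $t=\eta\rho_a/(\rho_a+\rho+\rho_y)$. Change $(s_a,s_b,s_c,s_d,s_y)$ by
$$\Delta=(\eta-t,\ -\eta,\ -t\rho/\rho_c,\ -t\rho/\rho_d,\ t).$$
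For small $\eta$ this gives a feasible state supported on $ac,ad,y$. These members have equal latency, because $\rho_a(\eta-t)-t\rho=\rho_yt$. Also $\tilde\ell_b>\tilde\ell_a$ still holds. The new state is therefore an all-selfish equilibrium.

Since $L$ is quadratic, its change from the first state to the second is
$$\Delta_d+\sum_k\rho_k\Delta_k^2=-t\rho/\rho_d+O(\eta^2).$$
This is negative for small $\eta$, so the game is perverse. ∎

### Proof of Lemma 5.5

Let $\mathcal C$ be a counterexample with the fewest members, and let $\mathcal P=\operatorname{conv}\{\chi_M:M\in\mathcal C\}$. By flatness, every face of $\mathcal P$ is exposed by a positive vector. Faces are thus flat and safe, so proper faces are tree products. Lemma 5.3 gives the following.

> (†) If $e,f$ cross in $\mathcal C$, then no face has exactly the patterns $11,10,01$ on $(e,f)$.

**Step 1: Not crossing fails to be transitive on the variable resources.**

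Let $\{M,N\}$ be an edge of $\mathcal P$, with $e\in M\setminus N$ and $f\in N\setminus M$. Then $e,f$ do not cross. Otherwise, take a vector exposing the edge and lower its $e$ and $f$ entries equally until a member with pattern $11$ becomes optimal. The resulting face violates (†).

Suppose not crossing were an equivalence relation, with classes $E_1,\dots,E_n$. For every edge, both $M\setminus N$ and $N\setminus M$ are nonempty, so $M\triangle N$ lies in a single class.

Choose any members $M_1,\dots,M_n$. Let $q_i$ equal $-1$ on $E_i\cap M_i$, $1$ on $E_i\setminus M_i$, and $0$ elsewhere. Let $M$ minimize $q=\sum_i q_i$. Along each edge from $M$, the change in $q_i$ is either zero or equal to the change in $q$, so it is nonnegative. Thus $M$ minimizes each $q_i$, which forces $M\cap E_i=M_i\cap E_i$ for all $i$. This makes $\mathcal C$ a tree product, a contradiction.

Hence there are variable resources $e,f,k$ such that $e,f$ cross and $k$ crosses neither.

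**Step 2: $\mathcal P$ is a pyramid over a square.**

Some value $\xi\in\{0,1\}$ of coordinate $k$ forces the value of coordinate $e$, and some value $\xi'$ forces that of $f$. If $\xi\ne\xi'$, every member takes at least one of the two forced values, so $e,f$ do not cross. Thus $\xi=\xi'$, and all members with $k$-coordinate $\xi$ have the same pattern on $(e,f)$.

Let $\mathcal F$ be the proper face on which coordinate $k$ equals $1-\xi$. It shows the other three patterns. If it missed the fourth, the indicator of that pattern would be an affine function on $\mathcal C$. Together with constants and the coordinates $e,f$, this would make every function of the pattern affine. Minimizing the indicator of $00$ would then violate (†). So $e,f$ cross in the tree product $\mathcal F$, and lie in different blocks.

Take an edge of the first block's polytope that changes $e$, an edge of the second that changes $f$, and one vertex of every other factor. Their product is a square face $\mathcal Q$ of $\mathcal P$.

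The three-dimensional faces containing $\mathcal Q$ affinely span $\mathcal P$, so $k$ is variable on one of them. On that face $e,f$ cross and $k$ crosses neither, so it is not a tree product. It must be $\mathcal P$ itself. The coordinates $e,f,k$ are therefore affine coordinates on $\mathcal P$, and $\mathcal C=\mathcal Q\cup\{M\}$ for a single further member $M$.

**Step 3: The pyramid is excluded by Lemma 5.4.**

Write
$$\mathcal Q=\{Z\cup X\cup Y:\ X\in\{X_a,X_b\},\ Y\in\{X_c,X_d\}\},$$
where the five sets are disjoint. The four sets $X_a,X_b,X_c,X_d$ are nonempty because $\mathcal C$ is a clutter.

Take $g\in X_a\cup X_b$ and $g'\in X_c\cup X_d$; these cross. Suppose $M$ contains exactly one of them, say $g$. Then $M$ and the two members of $\mathcal Q$ containing $g'$ form a triangular face violating (†). Hence $M$ contains either all of $X_a\cup X_b\cup X_c\cup X_d$ or none of it.

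If it contains none, the clutter property gives some $y\in M$ outside every member of $\mathcal Q$. If it contains all, the clutter property gives some $y\in Z\setminus M$. Choosing one resource from each of the four sets, Lemma 5.4 shows that $\mathcal C$ is not safe. This is a contradiction. ∎

### Proof of Lemma 5.6

A *cover* of a family is a set meeting every member. It is *exact* if it meets each member exactly once. We use the following fact.

> (‡) A minimal cover of a tree product is exact or has exactly two elements.

Indeed, a set covers a product only if it covers some factor, so a minimal cover $K$ lies in one factor. For each $k\in K$, some member meets $K$ only in $k$. If $|K|\ge3$ and a member contained two elements of $K$, those two would therefore cross, which is impossible within a factor.

Let $\mathcal C$ be a safe clutter that is not flat, with $|E|$ as small as possible. By Lemmas 5.2 and 5.5, each $\mathcal C/\{g\}$ is a tree product.

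Choose $w>0$ so that $\mathcal F=\mathcal C[w]$ is maximal under inclusion. Then $\mathcal F$ is safe and flat, hence a tree product, and there is some $M\in\mathcal C\setminus\mathcal F$. Maximality implies:

> (∗) If $v\ge0$ has constant weight on $\mathcal F$, then $\mathcal F\subseteq\mathcal C[v]$.

Otherwise, moving from $w$ toward $v$ would make a further member optimal while the vector was still positive.

Since $M$ contains no member of $\mathcal F$, the set $E\setminus M$ contains a minimal cover $K$ of $\mathcal F$. Applying (∗) to $\chi_K$ shows that $K$ is not exact. By (‡), $K=\{e,f\}$. The patterns of $\mathcal F$ on $(e,f)$ are exactly $11,10,01$, while $M$ has pattern $00$.

We will find sets $J_e\ni e$ and $J_f\ni f$ whose indicator vectors each have constant weight on $\mathcal F\cup\{M\}$. This suffices. For $v=\chi_{J_e}+\chi_{J_f}$, property (∗) gives $\mathcal F\cup\{M\}\subseteq\mathcal C[v]$, so $e,f$ cross in $\mathcal C[v]$. Moreover $(\mathcal C[v])[w]=\mathcal F$. Lemma 5.3 then contradicts safety.

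Let $U_k$ be the set of members of $\mathcal F$ that omit $k$. Call $k$ a *partner* of $f$ if $U_k$ is nonempty and disjoint from $U_f$. Partners are variable in $\mathcal F$ and do not cross $f$ there, so they lie in one block. Members of $U_f$ contain every partner. Hence the sets $U_k$ of any two partners are nested or disjoint.

**Case 1: The partners' sets cover $\mathcal F\setminus U_f$.** Let $J_f$ consist of $f$ and one partner for each maximal set $U_k$. The sets $U_k$, $k\in J_f$, partition $\mathcal F$. Every member of $\mathcal F$ therefore contains exactly $|J_f|-1\ge1$ elements of $J_f$. By (∗), $M$ contains at least that many. Since $f\notin M$, it contains exactly that many, as required.

**Case 2: Some $N\in\mathcal F$ contains $f$ and all its partners.** The set $(E\setminus N)\cup\{f\}$ covers $\mathcal F$. Let $J_f$ be a minimal cover inside it, so $f\in J_f$. If $J_f$ were not exact, then by (‡) it would be $\{f,k\}$ for a partner $k\notin N$. Hence it is exact. By (∗), $J_f$ also covers $\mathcal C$, and in particular meets $M$.

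Construct $J_e$ in the same way. By symmetry, it remains only to show that $|M\cap J_f|=1$ when $J_f$ comes from Case 2.

Whichever case produced $J_e$, there is some $g\in M\cap J_e$, and some member of $\mathcal F$ contains $g$ and omits $e$. That member contains $f$. Since $g\ne f$ and $J_f$ is exact on $\mathcal F$, we have $g\notin J_f$.

The covers of $\mathcal C/\{g\}$ are the covers of $\mathcal C$ that avoid $g$. Thus $J_f$ is a minimal cover of $\mathcal C/\{g\}$. Also, $M\setminus\{g\}$ is a member of this contraction, because $g\in M$ and $\mathcal C$ is a clutter. If $|M\cap J_f|\ge2$, then $|J_f|\ge3$ because $f\notin M$. This violates (‡) in the tree product $\mathcal C/\{g\}$. ∎

### Proof of Theorem 3.3

As in Section V, we may restrict attention to minimal strategies.

Suppose the condition holds. On the resources of any one block, the populations having that block act as a single population, and all other populations contribute a fixed load. The proof of Lemma 5.1(b) is unaffected by the total mass or by a fixed load. Summing over the distinct blocks shows that there is no perversity.

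Conversely, fix $p$ and suppose no game of the stated kind is perverse. Giving all mass to one population and applying Theorem 3.2 shows that each $\min\mathcal S_i$ is a tree product.

Let $\mathcal B_1,\mathcal B_2$ be blocks of populations $1,2$, on intersecting resource sets $E_1,E_2$. They are cross-free clutters, so they are affinely independent and flat by Lemmas 5.1 and 5.6. For $g\in E_1\cap E_2$ and $w>0$, define
$$\sigma_i(w,g)=\min_{B\in\mathcal B_i,\ g\notin B}w(B)-\min_{B\in\mathcal B_i,\ g\in B}w(B).$$

**Step 1: It is impossible that $\sigma_1=0<\sigma_2$.** Suppose it occurs. Take masses $r_1=p$ and $r_2=1-p$. Give every $k\ne g$ constant latency $w_k$, and set $\ell_g(z)=w_g\,(z/(1-p))^d$ for an integer $d\ge\sigma_2/w_g$.

There is an all-selfish equilibrium in which exactly population $2$ uses $g$. There is also a two-type equilibrium in which exactly the selfish agents use $g$. Both have $u_g=1-p$ and latency vector $w$. The second has total latency higher by $p(1-p)\sigma_2$, a contradiction. The same argument applies with the populations exchanged.

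Changing $w_g$ shifts $\sigma_1$ and $\sigma_2$ equally. Near a point where both vanish, any difference between them could therefore be turned into an excluded case. It follows that
$$\sigma_1(w,g)=0\le\sigma_2(w,g)\ \Longrightarrow\ \sigma_1(\cdot,g)=\sigma_2(\cdot,g)\ \text{ near }w.\tag{4}$$

**Step 2: $E_1=E_2$.** Choose positive weights on $E_1$ that are constant on $\mathcal B_1$. Pick $N_0\in\mathcal B_2$ meeting $E_1$. Give $N_0\setminus E_1$ unit weights, and give all remaining resources very large weights. A lightest member of $\mathcal B_2$ lies in $N_0\cup E_1$. It must contain some $g\in E_1$, since otherwise it would be a proper subset of $N_0$. So (4) applies to $g$.

For any $k\in E_1$, there are $B,B'\in\mathcal B_1$ that differ at $k$ and satisfy $g\in B\setminus B'$; otherwise $k$ would not be variable. By affine independence, $\sigma_1(w',g)=w'(B')-w'(B)$ on an open set of weights $w'$ arbitrarily near $w$. By (4), $\sigma_2$ depends on coordinate $k$, so $k\in E_2$. Thus $E_1\subseteq E_2$, and symmetry gives equality.

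**Step 3: $\mathcal B_1=\mathcal B_2$.** Keep $w$ constant on $\mathcal B_1$, and let $B\in\mathcal B_1$. Choose $w'$ sufficiently near $w$ so that $B$ is uniquely lightest in $\mathcal B_1$ and some $N\in\mathcal B_2[w]$ is uniquely lightest in $\mathcal B_2$. For each $g\in N$, (4) gives $\sigma_1(w',g)=\sigma_2(w',g)>0$, so $g\in B$.

Every member of $\mathcal B_1$ thus contains a member of $\mathcal B_2$, and conversely by symmetry. Both families are clutters, so they are equal. ∎

### Proof of Proposition 4.1

1. The route family is the product of the segment families, which proves sufficiency. For necessity, consider a segment with more than one link; all its links are variable. Order its vertices topologically. The links leaving any proper nonempty initial set meet each route exactly once, so no two of them cross. Consecutive cuts share a link, since otherwise every route would pass through the vertex between them. In a tree product, not crossing is transitive on variable links. Hence no two links of the segment cross.

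2. The listed summands are cross-free. Conversely, each block of a tree product spans a simplex by Lemma 5.1, so any two of its members are adjacent. Adjacent vertices of a matroid base polytope differ by a single exchange [16, Ch. 40]. Sets of size $r$ that pairwise differ by one exchange either share $r-1$ elements or lie in a common set of size $r+1$. Every element of a block is variable, so the block consists of all singletons or of all their complements.

3. For $k\le1$ the family is cross-free, and for $k\ge|E|$ it is $2^E$. In the remaining cases every pair crosses. A tree product in which every pair crosses must be $2^E$, which this family is not. ∎
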